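# Credit Risk Curves from Sparse Sales Records: Learning Deep Factorization Generators in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lender who is repaid out of sales revenue needs the default probability as a function of the loan level, usually for a seller–product pair that has never been observed. Zhang, Hong, and Yan (2025) estimate this curve with a quantile generator built on a deep factorization machine (DeepFM), but their guarantees cover only the linear quantile model. We prove that seller–product DeepFM generators of any fixed ReLU architecture can be learned in polynomial time from a bounded average number of records per seller and product. The error is uniform over loan levels and averaged over borrowers. Weights, embeddings, tails and noise levels are unrestricted, and the sample size does not depend on the range of sales. If the model is wrong, the error is at most twice that of the best generator in the class, plus an arbitrarily small constant. The linear sample size and the factor two are both optimal. The proof rests on an order property of random skeleton approximations.

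## 1. Introduction

In supply chain finance for e-commerce, loans are advanced against goods that have not yet been sold. Whether a loan is repaid depends on the sales of one product by one seller. The lender's records are thin: a platform has many sellers and many products, and most pairs have no history.

Zhang, Hong, and Yan (2025) approach this problem by generative modeling. They express risk measures as functions of the loan level and estimate them by the quantile-regression-based generative metamodeling (QRGMM) of Hong et al. (2023). To capture seller–product interactions, they replace linear quantile regression by DeepFM (Guo et al., 2017). Their experiments favor this extension, QRGMM$^\dagger$. Their theory concerns a correctly specified linear model of fixed dimension. It leaves open whether the risk curves of the DeepFM model can be learned efficiently from sparse records.

The difficulty is that each borrower receives a different loan. A forecast error that is negligible on the scale of the platform can exceed the entire spread of one pair's sales. That pair's default probability is then badly wrong at the loan levels that matter. In the noiseless limit, a uniform error below one half amounts to exact matrix completion. In general, an algorithm must reach a different, unknown precision for each pair.

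Existing guarantees use other losses or need regularity. Low-rank quantile estimation relies on conditions on the density near the quantile (Alquier et al., 2019; Chen et al., 2021). For matrices of distributions, Feitelberg et al. (2024) obtain Wasserstein rates under a Lipschitz latent factor model with densities bounded below, and Wang and Wong (2026) bound the error of kernel mean embeddings. Chai et al. (2026) give rates for neural generators under smoothness conditions. Spectral estimators (Chatterjee, 2015) control errors relative to the overall range of the entries.

The closest algorithmic result is that of Kelner et al. (2023). They complete 99% of the rows and columns of an arbitrary $N\times N$ matrix of rank $k$ from $N^{1+o(1)}k$ entries, up to logarithmic factors in the precision. Their dependence on $k$ is far better than ours, but they estimate one matrix, with error governed by the total noise.

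To our knowledge, the following results are new.

- **Linear sample size in polynomial time.** With $N_1$ sellers and $N_2$ products, $C(N_1+N_2)$ records suffice to learn any DeepFM generator to average Kolmogorov error $\varepsilon$, at any chosen resolution of sales. The resolution affects only the running time, and only through its logarithm. For a fixed architecture, $C$ is polynomial in $1/\varepsilon$.
- **An optimal guarantee under misspecification.** With a larger $C$, the error for an arbitrary sales distribution is at most $2\,\mathrm{OPT}+\varepsilon$, where $\mathrm{OPT}$ is the error of the best generator in the class. No estimator improves the factor two at this sample size.
- **An order property of skeleton approximation.** If a known surface lies above an unknown low-rank surface on a set of positive measure, its random skeleton falls between the two on a definite portion of that set. The portion does not depend on either surface.

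Skeleton approximations were developed by Goreinov et al. (1997), and our counting argument is in the spirit of Kane et al. (2017). The reweighting potential is that of Hardt and Rothblum (2010). The regression steps draw on regularity lemmas (Frieze and Kannan, 1999; Alon et al., 2000; Lovász and Szegedy, 2010) and max-norm learning (Srebro and Shraibman, 2005). The form of the factor-two guarantee comes from Bousquet et al. (2019), who treat finite classes in total variation.

Section 2 describes the model and Section 3 the algorithm. Section 4 proves the main theorem. Section 5 treats risk measures and optimality, and Section 6 concludes.

## 2. Sales Model and Functional Risk Formulation

### 2.1 Records and Risk Curves

A covariate is $\mathbf x=(i,j,z)\in\mathcal X=[N_1]\times[N_2]\times[0,1]^q$. It consists of a seller, a product and $q\ge0$ continuous features. Put $N=N_1+N_2$. Sales $Y(\mathbf x)\ge0$ have distribution function $F(\cdot\mid\mathbf x)$. We observe $n$ independent records $(\mathbf x,y)$, where $\mathbf x$ has an unknown law $\pi$ with seller and product marginals $\mu$ and $\nu$.

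**Assumption 1.** $\pi\le\kappa\,(\mu\otimes\nu\otimes\mathrm{Leb})$ for a known $\kappa\ge1$.

Thus popularity may be arbitrarily uneven, and sellers may favor some products and avoid others.

Let $r$ be the net unit revenue and $l\in[0,\bar l]$ the loan level. Following Zhang et al. (2025), the default probability and expected loss are
$$
r_1(l\mid\mathbf x)=\Pr\{rY(\mathbf x)<l\},\qquad r_2(l\mid\mathbf x)=\mathbb E\,(l-rY(\mathbf x))^+ .
$$

### 2.2 Factorized Generators

Let $\phi(z)$ list the $q'=\binom{q+2}{2}$ monomials of degree at most two, and define
$$
\mathcal F_k=\{f(i,j,z)=u_i^\top V_j\,\phi(z):\ u_i\in\mathbb R^k,\ V_j\in\mathbb R^{k\times q'}\}.
$$
For $q=0$, these are the matrices of rank at most $k$. Call $G:\mathcal X\to[0,\infty)$ *$(k,K)$-factorized* if there are $f_1,\dots,f_K\in\mathcal F_k$ and a map $\iota:\{0,1\}^K\to[K]$ such that
$$
G(\mathbf x)=f_a(\mathbf x),\qquad a=\iota\big(\mathbb I\{f_1(\mathbf x)\ge0\},\dots,\mathbb I\{f_K(\mathbf x)\ge0\}\big).
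$$
The model $\mathcal M$ consists of the conditional laws of $G_\omega(\mathbf x)$, where $\omega$ is a random element with any law and every $G_\omega$ is $(k,K)$-factorized. All parameters may depend measurably on $\omega$. The model includes the following cases.

- *DeepFM quantile generators.* Take embedding dimension $k_0$ and $H$ hidden ReLU units. Once the activations of earlier units are fixed, each pre-activation belongs to $\mathcal F_{k_0+2}$, and so does the output. Here $u_i$ consists of a constant, the seller's bias and the seller's embedding. The positive part of the network is therefore $(k_0+2,2^{H+1})$-factorized. Taking $\omega$ to be the quantile level covers QRGMM$^\dagger$. Different levels need not share weights or embeddings.
- *FM-location-scale models.* The synthetic model $\mathrm{FM}_1(\mathbf x)+\omega\,\mathrm{FM}_2(\mathbf x)$ of Zhang et al. (2025), truncated at zero, is covered for every noise law.
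- *Noise-fed ReLU generators*, such as those in conditional adversarial networks. Their noise input only shifts the biases.

We regard $k,K,q$ as fixed, while $N_1$ and $N_2$ are arbitrary.

## 3. Constructing the Conditional Generative Model

### 3.1 Problem Formulation

Choose a cap $b\ge\bar l/r$ and a resolution $\rho>0$, and put $B=b+\rho$. Replace each observed sales figure by
$$
\tilde Y=\min\{Y,b\}+\rho\xi,\qquad \xi\sim\mathrm{Uniform}(0,1)\text{ independently}.
$$
The cap does not affect the risk curves. For integer sales, integer $b$ and $\rho=1$, rounding down removes the perturbation exactly. The distribution function $\tilde F$ of $\tilde Y$ is $1/\rho$-Lipschitz. Define $\tilde F^*$ likewise for $F^*\in\mathcal M$, and set
$$
\operatorname{dist}(F,F')=\int\sup_y|F(y\mid\mathbf x)-F'(y\mid\mathbf x)|\,d\pi(\mathbf x),\qquad
\mathrm{OPT}=\inf_{F^*\in\mathcal M}\operatorname{dist}(F,F^*).
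$$
Capping and convolution do not increase this distance.

Let $d=k+1$ and $D=dq'$. A *schedule* is a function $L\in\mathcal F_d$, and $\bar L$ denotes its truncation to $[0,B]$. One may read $rL(\mathbf x)$ as a trial loan for borrower $\mathbf x$. Write
$$
a_L(\mathbf x)=\tilde F(\bar L(\mathbf x)\mid\mathbf x),\qquad a_L^*(\mathbf x)=\tilde F^*(\bar L(\mathbf x)\mid\mathbf x).
$$
A *regression routine* receives the labels $\mathbb I\{\tilde y\le L(\mathbf x)\}$ of the records and returns an estimate $\hat a_L:\mathcal X\to[0,1]$ of $a_L$. The Appendix constructs two such routines.

### 3.2 Skeleton Schedules

Consider a probability measure $\sigma$, a feature map $\psi$ into $\mathbb R^p$, and a real function $A$. Draw $s$ uniformly from $\{0,\dots,p\}$ and nodes $w_1,\dots,w_s$ independently from $\sigma$. If the vectors $\psi(w_a)$ are linearly independent, let $\theta$ be the minimum-norm solution of $\theta^\top\psi(w_a)=A(w_a)$, $a\le s$. Otherwise let $\theta=0$. We call $\theta^\top\psi$ the *random interpolant* of $A$.

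Let $\hat\mu,\hat\nu$ be the empirical marginals and $\hat\lambda=\hat\mu\otimes\hat\nu\otimes\mathrm{Leb}$. The *skeleton* of $A:\mathcal X\to\mathbb R$ is the following random schedule.

1. Draw $(j_a,z_a)$, $a\le d$, independently from $\hat\nu\otimes\mathrm{Leb}$. Set $\hat u_i=(A(i,j_a,z_a))_{a\le d}$ and $\psi(i,z)=\hat u_i\otimes\phi(z)\in\mathbb R^D$.
2. For each $j$, let $L(\cdot,j,\cdot)$ be the random interpolant of $A(\cdot,j,\cdot)$ for this $\psi$ and $\sigma=\hat\mu\otimes\mathrm{Leb}$. Use the same nodes for all $j$.

This takes at most $DN$ evaluations of $A$.

### 3.3 The Algorithm

Put $\Gamma=(d+1)(D+1)$, $c_0=1/(4(D+1)^4)$ and $c_1=c_0/(18(K+1))$. Given $\varepsilon\in(0,1)$, set
$$
\delta=\frac1{\lceil7/\varepsilon\rceil},\quad
m=\Big\lceil2\Big(\frac{4\kappa}{c_1\delta^3}\Big)^{\Gamma}\Big\rceil,\quad
\beta=\Big(\frac{\delta}{13m}\Big)^2,\quad h=\rho\beta,\quad
T=\Big\lceil\frac4{\delta^2}\log\Big(2+\frac Bh\Big)\Big\rceil .
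$$

**Algorithm 1.**

**Offline Stage.** Let $P_1(\cdot\mid\mathbf x)$ be the uniform distribution function on $\mathcal Y=[-h,B+h]$. For $t=1,\dots,T$:

1. Independently for $s=1,\dots,m$, draw $\tau\sim\mathrm{Uniform}(0,1)$ and toss a fair coin. Let $A(\mathbf x)$ be $P_t^{-1}(\tau\mid\mathbf x)$ rounded to a multiple of $h$, downward for heads and upward for tails. Store a skeleton $L_{ts}$ of $A$ and the regression estimate $\hat a_{ts}=\hat a_{L_{ts}}$.
2. At a point $\mathbf x$, take the first $s$ maximizing $|\hat a_{ts}(\mathbf x)-P_t(\bar L_{ts}(\mathbf x)\mid\mathbf x)|$. Let $y_t=\bar L_{ts}(\mathbf x)$, and let $\chi_t$ be the sign of the difference. Obtain $P_{t+1}(\cdot\mid\mathbf x)$ by multiplying the density on $\{y\le y_t\}$ by $(1+\delta)^{\chi_t}$ and renormalizing.

**Online Stage.** Given $\mathbf x$, replay step 2 and generate observations by inverting $\hat F(\cdot\mid\mathbf x)=T^{-1}\sum_{t\le T}P_t(\cdot\mid\mathbf x)$.

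Each $P_t(\cdot\mid\mathbf x)$ is a histogram with at most $t$ bins, and it is computed only at the points where it is needed. All rounds use the same records.

## 4. Analysis of the Estimation Error

**Sources of Error.** The schedules may miss the loan level at which the generator is most wrong. The reweighting may fail to match the regression estimates. Those estimates may themselves be inaccurate. We treat the three sources in this order.

### 4.1 An Order Property of Skeletons

**Lemma 1.** *Let $I$ be the random interpolant of $A$ for $\sigma$ and $\psi$, with $\psi$ taking values in $\mathbb R^p$. If $f=\theta_0^\top\psi$ satisfies $f\le A$ on a set $S$, then*
$$
\mathbb E\,\sigma\{w\in S:\ f(w)\le I(w)\le A(w)\}\ \ge\ \Big(\frac{\sigma(S)}{2(p+1)^2}\Big)^{p+1}.
$$

*Proof.* Assume $\sigma(S)>0$. Put $v=(p+1)^2$ and take any $w_1,\dots,w_v\in S$, allowing repetitions. Let $V$ be the span of their features and $s=\dim V$. The polyhedron
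$$
\{\theta\in V:\ \theta^\top\psi(w_a)\le A(w_a)\text{ for all }a\le v\}
$$
contains the projection of $\theta_0$ onto $V$, and it contains no line. By the theorems of Minkowski–Weyl and Carathéodory, that projection is a convex combination of at most $s+1$ vertices, plus a vector $\theta'$ with $\theta'^\top\psi(w_a)\le0$ for all $a$.

Each of these vertices is the minimum-norm solution of $s$ tight constraints with linearly independent features. Together they use at most $s(s+1)<v$ indices, so some index $a_0$ is unused. At $w_{a_0}$, the convex combination has value at least $f(w_{a_0})$. Hence so does one of the vertices, and by feasibility its value is at most $A(w_{a_0})$. Every $v$-tuple in $S$ therefore contains a *success*: $s$ nodes whose interpolant lies between $f$ and $A$ at one further member of the tuple.

Now draw the points independently from $\sigma(\cdot\mid S)$. Let $\alpha_s$ be the probability that the first $s$ points and the next one form a success. A union bound gives $\sum_{s=0}^p v^{s+1}\alpha_s\ge1$. The expectation in the lemma is at least
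$$
\frac1{p+1}\sum_{s=0}^p\alpha_s\,\sigma(S)^{s+1}\ \ge\ \frac1{p+1}\Big(\frac{\sigma(S)}v\Big)^{p+1},
$$
and $p+1\le2^{p+1}$. ∎

Lemma 1 needs known features, whereas both factors of $f\in\mathcal F_d$ are unknown. However, one application with the unknown product features yields a surface whose seller features are known.

**Lemma 2.** *Let $L$ be the skeleton of $A$. If $f\in\mathcal F_d$ and $f\le A$ on $S\subset\mathcal X$, then*
$$
\mathbb E\,\hat\lambda\{\mathbf x\in S:\ f\le L\le A\}\ \ge\ (c_0\hat\lambda(S))^\Gamma .
$$
*The same holds with the inequalities between $f,L,A$ reversed.*

*Proof.* Write $f=u_i^\top V_j\phi(z)$. For the analysis only, draw $s'$ uniformly from $\{0,\dots,d\}$. For each $i$, let $f'(i,\cdot,\cdot)$ be the interpolant of $A(i,\cdot,\cdot)$ with features $V_j\phi(z)$ and nodes $(j_a,z_a)$, $a\le s'$. Put $S'=\{\mathbf x\in S:f\le f'\le A\}$. Lemma 1 for each $i$, followed by Jensen's inequality, gives
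$$
\mathbb E\,\hat\lambda(S')\ge\Big(\frac{\hat\lambda(S)}{2(d+1)^2}\Big)^{d+1}.
$$
The minimum-norm solution is linear in the interpolated values. It therefore equals $\Lambda\hat u_i$ for a matrix $\Lambda$ that does not depend on $i$. Thus $f'=\hat u_i^\top\Lambda^\top V_j\phi(z)$, which for each $j$ is linear in $\psi(i,z)$.

Condition on the draws made so far, and apply Lemma 1 for each $j$ to $f'$ and the section of $S'$. By Jensen's inequality,
$$
\mathbb E\,\hat\lambda\{\mathbf x\in S':f'\le L\le A\}\ge\Big(\frac{\mathbb E\,\hat\lambda(S')}{2(D+1)^2}\Big)^{D+1}\ge(c_0\hat\lambda(S))^\Gamma .
$$
On this set, $f\le L\le A$. Replacing $(f,A)$ by $(-f,-A)$ changes the sign of $L$ and gives the reversed statement. ∎

### 4.2 Detecting the Kolmogorov Error

Let $X_0=\{\mathbf x:\hat\mu_i<\mu_i/2\text{ or }\hat\nu_j<\nu_j/2\}$. Outside $X_0$ we have $\pi\le4\kappa\hat\lambda$. Chebyshev's inequality gives $\Pr\{\hat\mu_i<\mu_i/2\}\le4/(n\mu_i)$, and similarly for $\hat\nu_j$. Hence
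$$
\mathbb E\,\pi(X_0)\le4N/n. \tag{1}
$$

**Lemma 3.** *For every $F^*\in\mathcal M$, conditionally on the records and on all earlier rounds,*
$$
\operatorname{dist}(P_t,\tilde F^*)\le\mathbb E\int\max_{s\le m}\big|a^*_{L_{ts}}(\mathbf x)-P_t(\bar L_{ts}(\mathbf x)\mid\mathbf x)\big|\,d\pi+2\delta+\pi(X_0).
$$

*Proof.* We suppress the conditioning on $\mathbf x$. Let $\Delta=\sup_y|\tilde F^*(y)-P_t(y)|$, which is attained at some $y_0$. Say that $L$ *detects* $\mathbf x$ if $|\tilde F^*(\bar L)-P_t(\bar L)|\ge\Delta-\delta$.

Let $G_\omega$ generate $F^*$. Independently of the algorithm, draw one pair $(\omega,\xi)$ and put $\tilde G=\min\{G_\omega,b\}+\rho\xi$. At each $\mathbf x$, the variable $\tilde F^*(\tilde G)$ is uniform. Moreover, $\tilde G$ agrees at each $\mathbf x$ with one of $K+1$ members of $\mathcal F_d$, namely $\tilde f_0=b+\rho\xi$ and $\tilde f_a=f_a+\rho\xi$.

Suppose $\Delta>\delta$ and $\tilde F^*(y_0)-P_t(y_0)=\Delta$. The event
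$$
\tilde F^*(y_0)-\tfrac{2\delta}3\le\tilde F^*(\tilde G)\le\tilde F^*(y_0)-\tfrac\delta3,\qquad P_t(y_0)\le\tau\le P_t(y_0)+\tfrac\delta3 \tag{2}
$$
has probability $\delta^2/9$. On this event, with downward rounding, the Lipschitz property gives
$$
\tilde G\le y_0-\rho\delta/3\le y_0-h\le A\le P_t^{-1}(\tau).
$$
Every $y\in[\tilde G,A]$ then satisfies $\tilde F^*(y)-P_t(y)\ge\Delta-\delta$. If $L$ lies in this interval, so does $\bar L$, and $L$ detects $\mathbf x$. When the difference at $y_0$ is negative, reflect the two windows in (2) and use upward rounding.

Take any $E\subset\{\Delta>\delta\}$. One of the two signs occurs on a subset $E'$ of at least half its $\hat\lambda$-measure. Let $S_a$ be the set of $\mathbf x\in E'$ at which (2), or its reflection, holds and $\tilde G=\tilde f_a$. For $a$ uniform on $\{0,\dots,K\}$,
$$
\mathbb E\,\hat\lambda(S_a)\ge\frac{\delta^2\hat\lambda(E)}{18(K+1)}.
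$$
The coin gives the required rounding with probability $1/2$. Apply Lemma 2 given $(\omega,\xi,\tau,a)$, and then Jensen's inequality. One schedule detects a subset of $E$ of expected measure at least $\frac12(c_1\delta^2\hat\lambda(E))^\Gamma$.

Let $w_s$ be the expected $\hat\lambda$-measure of the points with $\Delta>\delta$ that the first $s$ schedules all miss. For $s<m$,
$$
w_s-w_{s+1}\ge\tfrac12(c_1\delta^2w_s)^\Gamma\ge\tfrac12(c_1\delta^2w_m)^\Gamma .
$$
Summing gives $(c_1\delta^2w_m)^\Gamma\le2/m$, so $w_m\le\delta/(4\kappa)$. The missed points have expected $\pi$-measure at most $\delta+\pi(X_0)$. At all other points, $\Delta$ exceeds the integrand in the lemma by at most $\delta$. ∎

### 4.3 Convergence of the Reweighting

We measure a regression routine by its distance from $F^*$ and by its violations of monotonicity in the loan:
$$
\mathrm{err}_1=\sup_{L_1,\dots,L_m}\int\max_s|\hat a_{L_s}-a^*_{L_s}|\,d\pi,\qquad
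\mathrm{err}_2=\sup_{L,L'}\int_{\{\bar L\le\bar L'+h\}}(\hat a_L-\hat a_{L'})^+\,d\pi .
$$
The suprema range over all schedules, which is why the records can be reused.

**Lemma 4.** *Conditionally on the records and on the map $L\mapsto\hat a_L$,*
$$
\mathbb E\operatorname{dist}(\hat F,\tilde F^*)\le\mathrm{err}_1+2m\sqrt{\mathrm{err}_2}+3\delta+\pi(X_0).
$$

*Proof.* Put $g_t=\max_s|\hat a_{ts}-P_t(\bar L_{ts})|$. By Lemma 3 and convexity of the distance, it suffices to show that every run satisfies
$$
\frac1T\sum_t\int g_t\,d\pi\le\delta+2m\sqrt{\mathrm{err}_2}. \tag{3}
$$
Fix $\mathbf x$, and let $H$ be any $1/h$-Lipschitz distribution function on $\mathcal Y$. With $\eta=\log(1+\delta)\in[\delta/2,\delta]$, Hoeffding's lemma gives
$$
\mathrm{KL}(H\|P_t)-\mathrm{KL}(H\|P_{t+1})\ge\eta\chi_t\big(H(y_t)-P_t(y_t)\big)-\eta^2/8 .
$$
Since $\mathrm{KL}(H\|P_1)\le\log(2+B/h)$, the average of $\chi_t(H(y_t)-P_t(y_t))$ over $t$ is at most $\delta$. Consequently,
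$$
\frac1T\sum_tg_t\le\delta+m\cdot\frac1{Tm}\sum_{t,s}|\hat a_{ts}-H(\bar L_{ts})| . \tag{4}
$$

To choose $H$, draw $v+1$ of the $Tm$ schedules independently and uniformly, using the same draws for all $\mathbf x$. Let $(\ell_c,\alpha_c)$, $c=0,\dots,v$, be their values of $(\bar L,\hat a_L)$ at $\mathbf x$. For $y\in\mathcal Y$ set
$$
H(y)=\max\Big\{0,\ \frac{y-B}h,\ \max_{1\le c\le v}\Big[\alpha_c-\frac{(\ell_c-y)^+}h\Big]\Big\}.
$$
This function is nondecreasing and $1/h$-Lipschitz, with $H(-h)=0$ and $H(B+h)=1$. The last average in (4) is the mean of $|\alpha_0-H(\ell_0)|$ over draw $0$. On one side,
$$
(H(\ell_0)-\alpha_0)^+\le\sum_{c=1}^v\mathbb I\{\ell_c\le\ell_0+h\}(\alpha_c-\alpha_0)^+,
$$
whose $\pi$-integral is at most $v\,\mathrm{err}_2$. On the other side, with $\max\emptyset=0$,
$$
(\alpha_0-H(\ell_0))^+\le\big(\alpha_0-\max\{\alpha_c:c\ne0,\ \ell_c\le\ell_0\}\big)^+ .
$$
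Let each of the $v+1$ draws take the role of draw $0$ in turn. After sorting by $\ell_c$, the right-hand sides are bounded by the increments of the running maximum of $\alpha_c$, so they sum to at most one. By exchangeability, each has expectation at most $1/(v+1)$.

Integrate (4) and average over the draws. The result is at most $\delta+m\,(v\,\mathrm{err}_2+1/(v+1))$. Taking $v=\lfloor\mathrm{err}_2^{-1/2}\rfloor$, or $v\to\infty$ if $\mathrm{err}_2=0$, proves (3). ∎

### 4.4 The Main Result

The remaining ingredient is proved in the Appendix.

**Proposition 1.** *Under Assumption 1, there are two polynomial-time regression routines with the following properties.*

*(a) There is $C=C(k,K,q,\kappa,\varepsilon)$ such that, for $n\ge CN$, any $F$ and any $F^*\in\mathcal M$, the first routine satisfies*
$$
\mathrm{err}_1\le\operatorname{dist}(F,F^*)+6m\beta,\qquad\mathrm{err}_2\le11\beta \tag{5}
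$$
*with probability at least $1-2\delta$.*

*(b) There is $C_0=C_0(k,K,q)$ such that, for $n\ge(2\kappa/\varepsilon)^{C_0}N$ and $F=F^*\in\mathcal M$, the second routine satisfies (5) with the same probability.*

**Theorem 1.** *Under Assumption 1, there are constants $C=C(k,K,q,\kappa,\varepsilon)$ and $C_0=C_0(k,K,q)$ for which the following hold for all $N_1,N_2,b,\rho$.*

*(a) If $n\ge CN$, then for every conditional sales distribution $F$, Algorithm 1 with the first routine satisfies*
$$
\mathbb E\operatorname{dist}(\hat F,\tilde F)\le2\,\mathrm{OPT}+\varepsilon .
$$
*More precisely, $\mathbb E\operatorname{dist}(\hat F,\tilde F^*)\le\operatorname{dist}(F,F^*)+\varepsilon$ for every $F^*\in\mathcal M$.*

*(b) If $F\in\mathcal M$ and $n\ge(2\kappa/\varepsilon)^{C_0}N$, Algorithm 1 with the second routine satisfies $\mathbb E\operatorname{dist}(\hat F,\tilde F)\le\varepsilon$.*

*In both cases, the number of arithmetic operations is polynomial in $n$ and $\log(2+b/\rho)$.*

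*Proof.* The choice of $\beta$ gives $6m\beta+2m\sqrt{11\beta}\le\delta$. When (5) holds, Lemma 4 bounds the conditional expectation of $\operatorname{dist}(\hat F,\tilde F^*)$ by $\operatorname{dist}(F,F^*)+4\delta+\pi(X_0)$. Failure of (5) contributes at most $2\delta$. Enlarge the constants so that (1) gives $\mathbb E\,\pi(X_0)\le\delta$. Then
$$
\mathbb E\operatorname{dist}(\hat F,\tilde F^*)\le\operatorname{dist}(F,F^*)+7\delta\le\operatorname{dist}(F,F^*)+\varepsilon .
$$
This proves (b). Part (a) follows from the triangle inequality and an infimum over $F^*$.

The algorithm makes $Tm$ regression calls and at most $TmDN$ evaluations of a quantile surface. Each evaluation replays at most $T$ rounds on a histogram with at most $T$ bins. This gives the operation count. ∎

**Remark 1.** The degree of the polynomial does not depend on the architecture, since $n$ can be required to exceed every constant in the algorithm. Rounding $A$ to multiples of $h$ prevents the required precision from growing across rounds. For $q=0$ and rational inputs, the schedules and histograms have polynomial bit length, and $\tau$ and $\xi$ enter only through comparisons. The expected running time is then also polynomial in the bit model.

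## 5. Risk Measures and Optimality

### 5.1 Uniform Estimation of Risk Curves

**Corollary 1.** *Suppose sales are integers. Take an integer $b\ge\bar l/r$ and $\rho=1$. Let $\hat r_1,\hat r_2$ be the risk curves of $\lfloor\hat Y\rfloor^+$, where $\hat Y\sim\hat F(\cdot\mid\mathbf x)$. Under Theorem 1(a),*
$$
\mathbb E\int\sup_{0<l\le\bar l}\max\Big\{|\hat r_1(l\mid\mathbf x)-r_1(l\mid\mathbf x)|,\ \frac{|\hat r_2(l\mid\mathbf x)-r_2(l\mid\mathbf x)|}{l}\Big\}\,d\pi\le2\,\mathrm{OPT}+\varepsilon .
$$
*If instead sales have densities bounded by $\bar f$, take $\rho=\varepsilon/\bar f$ and generate $\hat Y^+$. The bound then holds with $2\varepsilon$ in place of $\varepsilon$, at the same sample size.*

*Proof.* Nondecreasing maps do not increase the Kolmogorov distance. In the integer case, $\lfloor\tilde Y\rfloor=\min\{Y,b\}$ has the same risk curves as $Y$. In the continuous case, $|\tilde F(y)-F(y)|\le\rho\bar f$ for $y\le b$. This handles $r_1$, and $r_2(l)=\int_0^lr_1(s)\,ds$ handles $r_2$. ∎

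The supremum is inside the integral, so the loan may be chosen after seeing the estimate. Let $\Delta(\mathbf x)=\sup_l|\hat r_1-r_1|$. The largest loan with $\hat r_1\le\alpha$ has true default probability at most $\alpha+\Delta(\mathbf x)$. It is also at least as large as every loan whose true default probability is at most $\alpha-\Delta(\mathbf x)$.

### 5.2 Lower Bounds

**Proposition 2.** *Let $\pi$ be uniform, $N_1=N_2$ and $b=\rho=1$, and allow unlimited computation.*

*(a) If $n\le N/4$, every estimator has expected error at least $1/4$ for some $F\in\mathcal M$.*

*(b) Suppose that for every $\varepsilon>0$ some estimator attains $\mathbb E\operatorname{dist}(\hat F,\tilde F)\le c\,\mathrm{OPT}+\varepsilon$ for all $F$ from $O_\varepsilon(N)$ records. Then $c\ge2$.*

*Proof.* For (a), let each seller's sales equal a fixed bit, chosen uniformly and independently. At least half the sellers are unobserved, and on each of them the expected error is at least $1/2$.

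For (b), let $Y(i,j,z)$ be Bernoulli$(p_{ij})$, and put $\hat p=1-\hat F(1\mid\mathbf x)$. The Kolmogorov error is at least $|\hat p-p_{ij}|$. For small $\eta>0$, draw the $p_{ij}$ independently from one of two priors:

- Under the first, $p=\eta$ with probability $\eta$, and $p=0$ otherwise.
- Under the second, $p=1$ with probability $\eta^3/(1+\eta-\eta^2)$, and $p=p_0:=\eta^2/(1+\eta)$ otherwise.

Both have $\mathbb Ep=\eta^2$ and $\mathbb Ep^2=\eta^3$. As $N\to\infty$, the probability that some pair is sampled three times tends to zero. The two laws of the data are therefore within $o(1)$ in total variation.

Constant Bernoulli laws belong to $\mathcal M$. Under the second prior $\mathbb E\,\mathrm{OPT}\le\eta^3$, so $\mathbb E\int|\hat p-p_0|\,d\pi\le(c+1)\eta^3+\varepsilon$. The same bound holds under the first prior, up to $o(1)$. There $\mathbb E\,\mathrm{OPT}\le\eta^2$ and $\mathbb E|p-p_0|=2\eta^2-O(\eta^3)$. Hence
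$$
c\eta^2+2\varepsilon\ge2\eta^2-O(\eta^3)-o(1).
$$
Let $N\to\infty$, then $\varepsilon\to0$, then $\eta\to0$. ∎

**Remark 2.** With $2v$ categorical fields of $N_0$ levels each, merge them into two fields of $N_0^v$ levels. If Assumption 1 holds for these, Theorem 1 requires $O(N_0^v)$ records. A ReLU network can compute the parity of one hidden bit from each field. A smaller exponent in polynomial time would therefore solve noisy planted $2v$-XOR below its conjectured threshold; see Barak and Moitra (2016).

## 6. Conclusion

For a fixed architecture, the risk curves of a DeepFM sales generator can be learned in polynomial time from a number of records proportional to the number of sellers and products. The guarantee holds at any resolution of sales and degrades by the smallest possible factor under misspecification.

The result is theoretical, and its constants are large. The exponent $C_0$ grows quickly with the architecture, and the constant in Theorem 1(a) is of tower type. We do not determine the optimal dependence on $\varepsilon$ or on the rank. We also make no claim about gradient descent on the pinball loss, which is how QRGMM$^\dagger$ is trained in practice. Both questions remain open.

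## Appendix A. Proof of Proposition 1

Norms, inner products and conditional expectations refer to $\pi$, and $\mathbb P_n$ denotes the average over the records. Put
$$
S_0=256\,\beta^{-8},\qquad\vartheta=\beta^2/8,\qquad\theta=\vartheta/S_0^2 .
$$

### A.1 Approximation by Blocks

Divide $[0,1]^q$ into $M^q$ equal boxes. A *block* is a set $I\times J\times Z$, where $I\subset[N_1]$, $J\subset[N_2]$ and $Z$ is a box. All partitions below consist of blocks. The common refinement of two partitions has at most the product of their sizes. Refining a partition by one block, that is, splitting its parts along $I$ and $J$, multiplies its size by at most four.

A *sign set* is a Boolean combination of at most $K'=2K+1$ sets $\{f\ge0\}$ with $f\in\mathcal F_{2d+1}$. For schedules $L,L'$, examples are $\{L\le L'\}$, each realization of $\{\tilde G\le L\}$, and
$$
\{\bar L\le\bar L'+h\}=\{L\le L'+h\}\cup\{L\le h\}\cup\{L'\ge B-h\}.
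$$

**Lemma 5.** *There are integers $M,R_0\le(2\kappa/\theta)^{C(k,K,q)}$ with the following properties.*

*(a) Every sign set is within $\pi$-measure $\theta$ of a union of at most $R_0$ blocks.*

*(b) Every $a_L^*$ is within $\theta$ in $L^1$ of a $[0,1]$-valued function $a_L^\#$ that is a combination of at most $R_0$ block indicators with coefficients in $[0,1]$.*

*Proof.* Let $\theta'=\theta/(4\kappa)$ and $M=\lceil2(q+1)K'/\theta'\rceil$. We first work under $\mu\otimes\nu\otimes\mathrm{Leb}$.

Along a line parallel to a $z$-axis, membership in a sign set is constant between at most $2K'$ roots. Resample $z$ within its box, one coordinate at a time. This changes membership with probability at most $2qK'/M\le\theta'$. So we may freeze $z$ at one point $z_Z$ of each box, at a total cost of $\theta'$.

With $z$ frozen, each defining inequality assigns to seller $i$ the products $j$ whose vectors $V_j\phi(z_Z)$ lie in a homogeneous halfspace. These sets have VC dimension at most $v=2d+1$. Haussler (1995) shows that such a class has an $\alpha$-cover in $L^1(\nu)$ of size at most $e(v+1)(2e/\alpha)^v$. Take $\alpha=\theta'/K'$, and group the sellers by their $K'$ representatives. At a further cost of $\theta'$, the sign set becomes a disjoint union of at most
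$$
R'=M^q\big[e(v+1)(2eK'/\theta')^v\big]^{K'}
$$
blocks. By Assumption 1, the $\pi$-error is at most $\theta/2$.

Finally, $a_L^*=\mathbb E\,\mathbb I\{\tilde G\le L\}$. The average of $\lceil\theta^{-2}\rceil$ independent copies of this indicator has expected $L^1$ error at most $\theta/2$. Fix a realization that attains this bound, and approximate each indicator as above. Both claims hold with $R_0=\lceil\theta^{-2}\rceil\lceil R'\rceil$. ∎

### A.2 Uniform Deviations

Let $\zeta_L=\mathbb I\{\tilde y\le L(\mathbf x)\}$ be the label, and put
$$
U=\sup_{\text{blocks }E,\ L\in\mathcal F_d}\Big|\mathbb P_n(\zeta_L\mathbb I_E)-\int_Ea_L\,d\pi\Big| .
$$
Taking $L\equiv B$ shows that $|\mathbb P_n(E)-\pi(E)|\le U$ as well.

Each $L(\mathbf x)-\tilde y$ is a quadratic polynomial in at most $DN$ parameters. By Warren's bound, $n\ge p$ quadratics in $p$ variables have at most $(16en/p)^p$ sign patterns (see Goldberg and Jerrum, 1995). There are at most $2^NM^q$ blocks. Symmetrization therefore gives, for $n\ge DN$,
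$$
\mathbb E\,U\le C(k,q)\sqrt{\frac Nn\log\frac{eMn}N}. \tag{6}
$$

### A.3 The Routine for a Correct Model

The max-norm of a matrix is the least value of $\max_i\|u_i\|\max_j\|v_j\|$ over its factorizations $(u_i^\top v_j)$. Consider functions $w:\mathcal X\to[0,1]$ that, on each box, equal a matrix of max-norm at most $R_0$. The second routine minimizes $\mathbb P_n(w-\zeta_L)^2$ over these functions to within $\theta$. This is a semidefinite program, and $a_L^\#$ is feasible.

By Grothendieck's inequality, a matrix of max-norm at most $R$ is a combination of rank-one sign matrices with total absolute weight at most $2R$. It is thus a combination of rectangle indicators with total absolute weight at most $8R$. Its entrywise square has max-norm at most $R^2$. Hence the empirical and population means of $w^2-2w\zeta_L$ differ by at most $24M^qR_0^2U$. When $F=F^*$, comparison with $a_L^\#$ gives
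$$
\|\hat a_L-a_L\|_2^2\le2\theta+48M^qR_0^2U\qquad\text{for every }L.
$$
By (6) and Markov's inequality, this is at most $\beta^2$ with probability at least $1-\delta$, once $n\ge(2\kappa/\varepsilon)^{C_0}N$. Then $\mathrm{err}_1\le m\beta$. The Lipschitz property gives
$$
a_L-a_{L'}\le h/\rho=\beta\quad\text{on }\{\bar L\le\bar L'+h\}, \tag{7}
$$
so $\mathrm{err}_2\le3\beta$. This proves Proposition 1(b).

### A.4 A Stable Scale for an Arbitrary Distribution

Alon and Naor (2006) give a deterministic polynomial-time algorithm that finds, in any real matrix, a rectangle whose absolute sum is at least $\alpha_0$ times the maximum. Here $\alpha_0>0$ is an absolute constant. Define
$$
W(R)=M^q\,4^{\lceil(R/(\alpha_0\beta^2))^2\rceil},\qquad g(R)=\max\{W(R),\,R^m4^{mR_0}\},
$$
and define scales by $R_1=M^q4^{R_0S_0^2}$ and $R_{t+1}=R_t\,g(R_t)$. Let $\mathcal E_R(L)$ be the maximum of $\|\mathbb E[a_L\mid\Pi]\|_2^2$ over partitions $\Pi$ with at most $R$ blocks. Call a scale $R$ *stable* if
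$$
\mathcal E_{g(R)}(L)\le\mathcal E_R(L)+\beta^2\quad\text{for every schedule }L.
$$
For one schedule, such scales exist by the usual energy increment argument. Monotonicity of $\tilde F$ gives scales that work for all schedules at once.

**Lemma 6.** *Fewer than $S_0$ of the scales $R_1,R_2,\dots$ are unstable.*

*Proof.* Suppose that $R^{(1)}<\dots<R^{(S_0)}$ are unstable. Choose schedules $L_t$ and partitions $\Pi_t$ of size at most $g(R^{(t)})$ such that
$$
\|\mathbb E[a_{L_t}\mid\Pi_t]\|_2^2>\mathcal E_{R^{(t)}}(L_t)+\beta^2 .
$$
Apply Lemma 5(a) to all the sets $\{L_t\le L_{t'}\}$. We obtain a partition $\mathcal G_0$ of size at most $R_1$ and a set $X_1$ of measure at most $\vartheta$. Outside $X_1$, the order of the schedules is constant on each block of $\mathcal G_0$.

Let $\mathcal G_t$ be the common refinement of $\mathcal G_{t-1}$ and $\Pi_t$. By induction, $|\mathcal G_{t-1}|\le R^{(t)}$. Write $\nabla_t=\mathbb E[\,\cdot\mid\mathcal G_t]-\mathbb E[\,\cdot\mid\mathcal G_{t-1}]$. Then
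$$
\|\nabla_ta_{L_t}\|_1\ge\|\nabla_ta_{L_t}\|_2^2>\beta^2 .
$$
The operator $\nabla_t$ has $L^1$ norm at most two. Setting each $a_{L_t}$ to zero on $X_1$ therefore changes the left side by at most $2\vartheta$.

Now work conditionally on a block of $\mathcal G_0$. The modified functions are totally ordered there, so the $L^1$ distance between two of them is the difference of their means. Hence at most $1/\vartheta$ representatives approximate all of them within $\vartheta$. Each representative $a$ satisfies $\sum_t\|\nabla_ta\|_1\le\sqrt{S_0}$, by orthogonality of martingale differences. Averaging over the blocks gives
$$
S_0\beta^2<4\vartheta S_0+\sqrt{S_0}/\vartheta=S_0\beta^2,
$$
a contradiction. ∎

### A.5 The Routine for an Arbitrary Distribution

Once, before Algorithm 1 starts, draw $R$ uniformly from the first $S_0/\delta$ scales. By Lemma 6, it is stable with probability at least $1-\delta$. Put $\gamma=\beta^2/R$ and $W=W(R)$.

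Given $L$, start from the partition into boxes. Let $\hat a$ be the mean label on each block, and zero on blocks without records. Apply the Alon–Naor algorithm to the matrix of summed residuals in each box. If it finds a block $E$ with $|\mathbb P_n((\zeta_L-\hat a)\mathbb I_E)|>\alpha_0\gamma$, refine by $E$ and repeat. Otherwise return $\hat a_L=\hat a$.

Each refinement increases $\mathbb P_n\hat a^2$ by more than $(\alpha_0\gamma)^2$. So the final partition $\hat\Pi$ has at most $W$ blocks, and $|\mathbb P_n((\zeta_L-\hat a_L)\mathbb I_E)|\le\gamma$ for every block $E$.

By (6), for $n\ge CN$ we have $8RWU\le\beta^2$ with probability at least $1-\delta$. Assume this, and assume that $R$ is stable. Put $a'=\mathbb E[a_L\mid\hat\Pi]$. Summing deviations over the blocks of $\hat\Pi$ gives
$$
\|\hat a_L-a'\|_1\le2WU\le\beta,\qquad\Big|\int_E(a_L-a')\,d\pi\Big|\le\gamma+4WU\quad\text{for every block }E.
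$$
Let $\Pi_L$ attain $\mathcal E_R(L)$, and put $a^\circ=\mathbb E[a_L\mid\Pi_L]$. By stability,
$$
\|a'-a^\circ\|_2^2=\|a'\|_2^2-\|a^\circ\|_2^2+2\langle a_L-a',a^\circ\rangle\le\beta^2+2R(\gamma+4WU)\le4\beta^2 .
$$
If $\Pi$ refines $\Pi_L$ and has at most $g(R)$ blocks, stability also gives $\|\mathbb E[a_L\mid\Pi]-a^\circ\|_2\le\beta$. For every $L$ and every such $\Pi$, therefore,
$$
\|\hat a_L-\mathbb E[a_L\mid\Pi]\|_1\le4\beta. \tag{8}
$$

To bound $\mathrm{err}_1$, let $\Pi$ be the common refinement of $\Pi_{L_1},\dots,\Pi_{L_m}$, refined by the blocks of all the $a^\#_{L_s}$. It has at most $g(R)$ blocks, and each $a^\#_{L_s}$ is constant on them. Conditional Jensen's inequality gives
$$
\int\max_s\big|\mathbb E[a_{L_s}\mid\Pi]-a^\#_{L_s}\big|\,d\pi\le\int\max_s|a_{L_s}-a^\#_{L_s}|\,d\pi\le\operatorname{dist}(F,F^*)+m\theta .
$$
With (8) and Lemma 5(b), this yields $\mathrm{err}_1\le\operatorname{dist}(F,F^*)+6m\beta$.

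To bound $\mathrm{err}_2$, approximate $\{\bar L\le\bar L'+h\}$ within $\theta$ by a union $O$ of at most $R_0$ blocks. Let $\Pi$ be the common refinement of $\Pi_L$ and $\Pi_{L'}$, refined by these blocks. By conditional Jensen's inequality and (7),
$$
\int_O\big(\mathbb E[a_L-a_{L'}\mid\Pi]\big)^+d\pi\le\int_O(a_L-a_{L'})^+d\pi\le\beta+\theta .
$$
Applying (8) twice gives $\mathrm{err}_2\le9\beta+2\theta\le11\beta$. This proves Proposition 1(a). ∎
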